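# A Sharp Roughness–Noise Law for Stochastic Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Lifting attaches random labels to observed transitions, interpolates them with a smooth map, and samples by drawing new labels. Nothing in its loss sets the amplitude of the generated noise. We ask how much noise the smoothest interpolant generates, and answer this for maps that are affine in the label. All such interpolants obey one inequality, with optimal constant, between roughness, bias and generated variance. If states have dimension $n$ and roughness is measured by $s>n/2$ derivatives, every asymptotically smoothest interpolant learns the conditional mean and generates $2s/n-1$ times the conditional covariance. Smooth interpolation therefore has a population limit that does not collapse, and its noise is correct exactly when $s=n$.

## 1. Overview

Berman, Blickhan and Peherstorfer (2026) learn stochastic dynamics by regression alone. Each of $N$ training transitions receives an independent Gaussian label of dimension $d$, and a map is fitted to the labeled data. With fresh labels, the map produces trajectories whose spread closely matches that of the true system.

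This agreement needs an explanation. The labels carry no information, and interpolants with the same training loss can generate very different amounts of noise.

**Smoothness as a selection rule.** Berman et al. attribute the agreement to smoothness. Taking this literally raises a question that we have not seen asked: *how rough must an interpolant be to generate a given amount of noise, and which amount is cheapest?*

**Both too little and too much noise cost roughness.** Consider a scalar state with density $p$ and conditional standard deviation $\sigma$. We show that a label-affine interpolant with bias $\beta$ and generated standard deviation $\hat\sigma$ satisfies, asymptotically and after local averaging,
$$
\text{slope in the state}\ \ge\ \frac{Np}{d}\cdot\frac{\sigma^2+\beta^2+\hat\sigma^2}{\hat\sigma}.
$$
The right side is smallest at $\beta=0$ and $\hat\sigma=\sigma$, and this minimum is attained. Smoothness thus selects the true noise level as a function of the state. In dimension $n$ it does so only when measured by $n$ derivatives.

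**Regime and scope.** The state dimension is fixed and $\log N\ll d\ll N$. The lower bounds hold simultaneously for all maps in the class, so they do not depend on the optimizer. The class is that of the affine construction in Appendix B of Berman et al., except that the conditional mean is not supplied.

**Summary of contributions.**

**(1)** Prove a sharp inequality between roughness, bias and generated variance, and find the exact asymptotic roughness of the smoothest interpolant.

**(2)** Identify the conditional laws and rollouts generated by all near-minimizers, for every $L^q$ norm of the roughness with $2\le q<\infty$.

**(3)** Bound the conditional Wasserstein error by the excess slope for scalar states, and extend the selection rule to non-Gaussian transitions.

## 2. Setup and Problem Formulation

### 2.1 Setup

Let $X_{t+1}=X_t+Y_t$ be a Markov chain on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Given $X_t=x$, the increment $Y_t\in\mathbb R^n$ has law $\rho(\cdot|x)$, mean $\mu(x)$ and covariance $\Sigma(x)$. We observe $M$ independent trajectories of fixed length $T$, giving $N=MT$ state–increment pairs $(x_i,y_i)$. Each pair gets an independent label $\xi_i\sim\mathcal N(0,I_d)$. Fix an integer $s>n/2$ and assume:

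- **(A1)** The marginals of $X_0,\dots,X_{T-1}$ have densities whose average $p$ is continuous and positive.
- **(A2)** $\mu$ and $\Sigma$ are $C^s$, $\Sigma\succ0$, and $\sup_x\mathbb E[e^{c|Y|^2}|X=x]<\infty$ for some $c>0$.
- **(A3)** As $M\to\infty$, $d/\log N\to\infty$ and $d/N\to0$.

We consider maps
$$
F(x,\xi)=b(x)+A(x)\xi, \tag{1}
$$
where $b(x)\in\mathbb R^n$ and $A(x)\in\mathbb R^{n\times d}$ have entries in $H^s(\mathbb T^n)$. A fresh label generates the increment law $\mathcal N(b,AA^\top)$. A map *interpolates* if $F(x_i,\xi_i)=y_i$ for all $i$. A sequence of maps, indexed by any increasing sequence of sample sizes, *fits* if its loss $\mathcal L=N^{-1}\sum_i|F(x_i,\xi_i)-y_i|^2$ tends to zero.

Put $\ell=(d/N)^{1/n}$, so that a cube of side $\ell$ contains on the order of $d$ states. For a direction $u$, define
$$
\sigma_u^2=u^\top\Sigma u,\quad \beta_u=u\cdot(b-\mu),\quad \hat\sigma_u=|A^\top u|,\quad R_u=\ell^s\big(\mathbb E_\xi|\nabla_x^s(u\cdot F)|^2\big)^{1/2}. \tag{2}
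$$
Here $\nabla^s$ is the full tensor of derivatives, with the Euclidean norm. The *roughness* of $F$ is $R=(\sum_jR_{u_j}^2)^{1/2}$, for any orthonormal basis $(u_j)$.

### 2.2 Challenges of turning smoothness into a guarantee

**The smoothest unrestricted interpolant generates no noise.** Suppose the targets lie in $[0,1]^n$. Under (A3), the labels are pairwise at least $\sqrt d$ apart with high probability. By Kirszbraun's theorem, the least Lipschitz constant in $(x,\xi)$ is then at most $\sqrt{n/d}$. The Gaussian Poincaré inequality bounds the variance of each output coordinate of such a minimizer by $n/d\to0$. This is why we restrict the dependence on the label, as in (1), and measure roughness in the state.

**Constants matter.** Changing the generated variance by a constant factor can cost only a constant factor in roughness. Bounds that are sharp only in order cannot identify the generated law.

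### 2.3 Literature review

*One-step generators.* Berman et al. (2026) bound the error of time marginals. They leave open conditional laws and the existence of a meaningful population limit. We settle both for the smoothest maps of the form (1). Other one-step methods, such as that of Geissler et al. (2026), match distributions explicitly. Nakkiran and Bansal (2020) observed empirically that interpolating classifiers can behave like conditional samplers.

*Roughness of interpolants.* Laws of robustness bound Lipschitz constants from below, up to constant factors (Bubeck and Sellke, 2021; Peter, 2026). Buchholz (2022) and Karhadkar et al. (2026) prove that minimizers and approximate minimizers of Sobolev norms have excess risk bounded away from zero. These works do not give exact constants or a limiting law.

*Tempered overfitting.* The closest precedent for our constant is Mallinar et al. (2022). Under a Gaussian-design ansatz, they find that kernel interpolation with eigenvalues $j^{-\alpha}$ has excess risk $(\alpha-1)\sigma^2$. With $\alpha=2s/n$, this predicts the factor $2s/n-1$. Rigorous risk formulas (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024) treat the average risk of a single Hilbert-norm estimator, under concentration hypotheses on its features. Our inequality constrains every interpolant, is local in the state, and covers non-Hilbert norms and state-dependent noise.

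*Gaussian comparison.* Koehler et al. (2021) use Gordon's (1985) inequality to control all linear interpolators at once. Its reversal by convexity is the idea behind the convex Gaussian min-max theorem (Thrampoulidis et al., 2015). Block versions are due to Dhifallah and Lu (2021) and Akhtiamov et al. (2024). We use their block processes with a diverging number of blocks, coupled through derivatives in the state.

## 3. The Roughness–Noise Law

### 3.1 A lower bound for all interpolants

Set
$$
\theta=\frac n{2s},\qquad K=\int_{\mathbb R^n}\frac{(2\pi)^{-n}\,d\omega}{1+|\omega|^{2s}},\qquad \kappa^2=\frac{K}{\theta^\theta(1-\theta)^{1-\theta}},\qquad \tau_*=\frac{2s}n-1 .
$$
The quantities in (2) may oscillate rapidly, so we describe their local averages by weak limits.

**Proposition 3.1.** *Almost surely, the following holds for every fitting sequence with $\|R\|_{L^2}$ bounded and every unit vector $u$. The triple $(\beta_u,\hat\sigma_u,R_u)$ is bounded in $L^2$, and each weak limit point $(\bar\beta,\bar\sigma,\bar R)$ satisfies*
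$$
p\,(\sigma_u^2+\bar\beta^2+\bar\sigma^2)\ \le\ \kappa^2\,\bar\sigma^{2-2\theta}\,\bar R^{2\theta}\qquad\text{a.e.} \tag{3}
$$
*If equality holds a.e., then $(\beta_u,\hat\sigma_u)\to(\bar\beta,\bar\sigma)$ in measure along the corresponding subsequence.*

The proof is in Appendix A.3. For $n=s=1$ we have $K=1/2$ and $\kappa=1$, which gives the formula in the Overview.

Informally, an efficient coefficient $A^\top u$ is a moving average of independent random vectors with some profile $\phi$. It generates standard deviation $\|\phi\|_2$ and has roughness $\|\nabla^s\phi\|_2$. It can fit the data only if $\phi(0)^2$ reaches the left side of (3). These three numbers are linked by the classical inequality $|\phi(0)|\le\kappa\|\phi\|_2^{1-\theta}\|\nabla^s\phi\|_2^\theta$, whose constant is sharp (see Ilyin, 1998).

### 3.2 Interpolants that attain the bound

By (3), generating $\tau$ times the true variance requires roughness at least $r_\tau\sigma_u$, where
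$$
r_\tau=\Big(\frac{p\,(1+\tau)}{\kappa^2\,\tau^{1-\theta}}\Big)^{s/n}.
$$
This diverges as $\tau\to0$, so collapse is expensive. Its unique minimum is at $\tau_*$, with value $r_*=(p/K)^{s/n}$.

**Proposition 3.2.** *(a) Let $0<\tau\le\tau_*$. Almost surely, for large $N$ there are interpolants with $b=\mu$ and uniformly bounded $R$ such that $AA^\top\to\tau\Sigma$ and $R_u\to r_\tau\sigma_u$ in measure, for every $u$. If $n=1$, also $R\le r_\tau\sigma+o(1)$ uniformly.*

*(b) Suppose instead that $1\le s\le n/2$, and let $\tau\ge0$. Almost surely, for large $N$ there are continuous interpolants with $b=\mu$, $AA^\top\to\tau\Sigma$ and $R\to0$ uniformly.*

The proof is in Appendix A.4. Part (b) shows that $s>n/2$ is necessary for a trade-off on this scale. In particular, there is none for Lipschitz constants when $n\ge2$.

### 3.3 The population limit of the smoothest interpolant

**Corollary 3.3.** *Let $2\le q<\infty$ and let $w>0$ be continuous. Almost surely, the infimum of $\|wR\|_{L^q}$ over interpolants tends to $m_*=\|w\,r_*\sqrt{\operatorname{tr}\Sigma}\|_{L^q}$. Every fitting sequence with $\limsup\|wR\|_{L^q}\le m_*$ satisfies*
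$$
b\to\mu,\qquad AA^\top\to\Big(\frac{2s}n-1\Big)\Sigma\qquad\text{in measure}. \tag{4}
$$
*From any initial density and over any fixed horizon, its rollouts converge in total variation to the chain with increments $\mathcal N(\mu,\tau_*\Sigma)$.*

The corollaries of this section are proved in Appendix A.5. The limit (4) holds for a single realization of the data and labels. It does not depend on $q$, $w$, $p$ or the growth of $d$ within (A3). For Gaussian transitions, smoothest interpolation is therefore consistent if and only if $s=n$. With $w=1$, the rule uses no knowledge of $p$, $\mu$ or $\Sigma$.

### 3.4 Wasserstein-2 bound from excess slope

Let $n=s=1$. Write $L_F=R/\ell$ for the root-mean-square slope in the state. Let $W=(\beta^2+(\hat\sigma-\sigma)^2)^{1/2}$ be the Wasserstein-2 distance between the generated conditional law and $\mathcal N(\mu,\sigma^2)$.

**Corollary 3.4.** *Almost surely, the infimum of $\|L_F\|_\infty$ over interpolants is $(2+o(1))\frac Nd\max(p\sigma)$. Every fitting sequence with $\|R\|_{L^2}$ bounded satisfies*
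$$
\int\frac{2W^2}{4\sigma+3W}\,p\,dx\ \le\ \frac dN\int L_F\,dx-2\int\sigma p\,dx+o(1).
$$

For the interpolants of Proposition 3.2(a) with $\tau=1$, the right side tends to zero although the Lipschitz constant diverges. Accuracy is controlled by the slope in excess of what the data force.

### 3.5 Decoders for non-Gaussian transitions

Take $s=n$ and compose (1) with a decoder $G(x,z)$ that is measurable and a $C^1$ diffeomorphism of $\mathbb R^n$ in $z$. For $X\sim p$ and $Y\sim\rho(\cdot|X)$, define the code $Z_G$ by $G(X,Z_G)=Y$. Let $\mathcal G$ be a finite set of decoders. Assume that each $Z_G$ satisfies (A2) in place of $Y$, and that $\log|\det\partial_zG(X,Z_G)|$ is integrable.

**Corollary 3.5.** *Suppose some $G\in\mathcal G$ makes $Z_G$ standard normal and independent of $X$. Among pairs with $G(x_i,F(x_i,\xi_i))=y_i$ for all $i$, choose one that minimizes, up to $o(1)$,*
$$
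\frac1{nN}\sum_i\log|\det\partial_zG(x_i,F(x_i,\xi_i))|+\log\|p^{-1/2}R\|_{L^2}.
$$
*Almost surely, the total variation distance between the law of $G(x,F(x,\xi))$ and $\rho(\cdot|x)$ tends to zero in measure in $x$.*

The criterion only measures derivatives of the two maps. Nevertheless, its limit is, up to constants, the likelihood objective of a normalizing flow (Dinh et al., 2015).

## 4. Demonstration on an SDE Example

Consider the Euler–Maruyama scheme for $dX=-\nabla\mathcal V\,dt+\sqrt{2\Theta}\,dB$ on $\mathbb T^n$, with a smooth potential, temperature $\Theta$ and a uniform initial state. Assumptions (A1) and (A2) hold.

**The smoothest interpolant learns the force and rescales the temperature.** By Corollary 3.3, its rollouts converge to the same scheme with $\Theta$ multiplied by the following factor.

| | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|
| $n=1$ | **1** | 3 | 5 |
| $n=2$ | – | **1** | 2 |
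| $n=3$ | – | 1/3 | **1** |

Dashes mark the range of Proposition 3.2(b). A curvature penalty gives the right temperature in the plane, three times that on the circle, and a third of it in space. More data do not remove the error.

**The label dimension does not affect the limit.** Within (A3), increasing $d$ lowers the unscaled roughness like $d^{-s/n}$ and leaves the generated law unchanged. This is consistent with the insensitivity to $d$ that Berman et al. report once their networks interpolate.

## 5. Conclusions and Limitations

*Conclusions.* For label-affine maps, interpolation and minimal roughness determine the generated noise. An interpolant can be biased, or depart from the covariance $\tau_*\Sigma$, only by being rougher than necessary. The selected covariance is the true one exactly when the order of smoothness equals the state dimension.

*Limitations.* (a) We prove nothing about trained UNets or the roughness their optimizers favor. (b) The results are asymptotic at fixed $n$, without rates. (c) Inequality (3) covers all variances, but we prove attainment only for $\tau\le\tau_*$. (d) Corollary 3.5 uses the density $p$ and a finite, correctly specified set of decoders.

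## A. Proofs

### A.1 Local estimates

Fix an integer $L_0$ with $L_0^n\min p\ge10$. After changing $\ell$ by a factor $1+o(1)$, assume that $1/\ell$ is a multiple of $L_0$. Dilate the torus by $1/\ell$, keeping the names of all functions. Its volume becomes $V\sim N/d$, the factor $\ell^s$ disappears from (2), and $p,\mu,\Sigma$ vary by $o(1)$ over bounded distances.

Tile the torus by *cells* of side $L_0$. Subdivide these into *bins* $B_k$ with centers $z_k$ and side $h$, where $1/h\in\mathbb N$. We let $N\to\infty$ before $h\to0$. Constants $C$ do not depend on $N$ or $h$, while $o(1)$ terms may depend on $h$.

Put $\delta=(\log N/d)^{1/4}$, so that $\delta\to0$ and $\delta^2d\gg\log N$. Every exceptional event below has probability $O(N^{-2})$, and only countably many parameter values are used. The Borel–Cantelli lemma then gives the almost sure statements.

**Lemma A.1.** *Uniformly over bins,*
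$$
\frac1{dh^n}\sum_{x_i\in B_k}(1,\ y_i,\ y_iy_i^\top)=p(z_k)\,(1,\ \mu,\ \Sigma+\mu\mu^\top)(z_k)+o(1).
$$

*Proof.* The right side is the expectation up to $o(1)$. At each fixed time the $M$ pairs are independent, and a state falls in $B_k$ with probability at most $Cd/N$. By (A2), the $j$th absolute moments of the summands in any entry add up to at most $d\,j!\,C^j$. Bernstein's inequality bounds the probability of a deviation $\delta d$ by $2e^{-\delta^2d/C}$. Take a union bound over times and bins. ∎

The proofs use the targets only through this lemma, the regularity of their moments, and their independence of the labels. They therefore also apply to transformed targets that satisfy (A2).

The singular values of an $m\times d$ standard Gaussian matrix lie in $[|\sqrt m-\sqrt d|-t,\ \sqrt m+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Each cell contains between $9d$ and $Cd$ states. Hence, in every cell, the matrix with rows $\tilde\xi_i=(1,\xi_i)$ has singular values in $[\sqrt d/C,\ C\sqrt d]$. For the lower bound, first project out the all-ones column to control the last $d$ coefficients, and then recover the first by the triangle inequality.

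**Lemma A.2.** *Let $Q$ be a cell and $f\in H^s(Q;\mathbb R^{1+d})$. Let $f_k$ denote either the mean of $f$ on $B_k$ or $f(z_k)$, and let $k(i)$ be the bin of $x_i$. Then*
$$
\sum_{x_i\in Q}(f(x_i)\cdot\tilde\xi_i)^2\le Cd\,\|f\|_{H^s(Q)}^2,\qquad
\sum_{x_i\in Q}\big((f(x_i)-f_{k(i)})\cdot\tilde\xi_i\big)^2\le Cd\sqrt h\,\|f\|_{H^s(Q)}^2 .
$$

*Proof.* Expand $f=\sum_jc_je_j$, with $c_j\in\mathbb R^{1+d}$ and $(e_j)$ an orthonormal basis of scalar $H^s(Q)$. For functionals $\Lambda_i$ of norm at most $\omega$, Cauchy–Schwarz gives
$$
\sum_i(\Lambda_if\cdot\tilde\xi_i)^2\le\omega^2\sum_{i,j}(c_j\cdot\tilde\xi_i)^2\le Cd\,\omega^2\|f\|_{H^s(Q)}^2 .
$$
Since $s-n/2\ge1/2$, the space $H^s(Q)$ embeds in $C^{1/4}(Q)$. So $\omega=C$ works in the first case and $\omega=Ch^{1/4}$ in the second. ∎

Now fix a direction $u$. Until the proof of Proposition 3.2, write $y_i,\mu,\sigma,b,a$ for $u\cdot y_i$, $u\cdot\mu$, $\sigma_u$, $u\cdot b$, $A^\top u$. Put $f=(b,a)$, so that $R_u=|\nabla^sf|$.

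**Lemma A.3.** *Under the hypotheses of Proposition 3.1, $\|f\|_{H^s}^2\le CV$, with $C$ depending on the sequence.*

*Proof.* Let $\bar f$ be the mean of $f$ on a cell $Q$. The lower singular value bound and Lemma A.2 give
$$
d|\bar f|^2\le C\sum_{x_i\in Q}(f(x_i)\cdot\tilde\xi_i)^2+Cd\,\|f-\bar f\|_{H^s(Q)}^2 .
$$
The squared fitted values sum to at most $CN$. Summing over cells and using Poincaré's inequality yields
$$
\|f\|_2^2\le CV+C\sum_{j=1}^s\|\nabla^jf\|_2^2\le CV+\tfrac12\|f\|_2^2+C'\|\nabla^sf\|_2^2 .
$$
The last step is interpolation by Fourier series, which also bounds the intermediate derivatives. Finally, $\|\nabla^sf\|_2^2\le CV$ by hypothesis. ∎

### A.2 The extremal profile and the Gaussian comparison

Let $\Gamma\in H^s(\mathbb R^n)$ have Fourier transform $(1+|\omega|^{2s})^{-1}$. Then $\Gamma(0)=K$ and
$$
\phi(0)=\int\phi\,\Gamma+\nabla^s\phi\cdot\nabla^s\Gamma\qquad\text{for all }\phi\in H^s(\mathbb R^n).
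$$
Differentiating $(2\pi)^{-n}\int(1+t|\omega|^{2s})^{-1}d\omega=Kt^{-\theta}$ at $t=1$ gives $\|\nabla^s\Gamma\|_2^2=\theta K$. Thus $\|\Gamma\|_2^2=(1-\theta)K$ and
$$
\Gamma(0)=\kappa\|\Gamma\|_2^{1-\theta}\|\nabla^s\Gamma\|_2^\theta. \tag{5}
$$

Fix $\lambda,\varepsilon>0$. Dilate the reproducing identity by $\lambda^{1/s}$ and apply it to $\chi\phi$, where $0\le\chi\le1$ is a slowly varying cutoff with $\chi(0)=1$. Leibniz's rule gives compactly supported tensor fields $P_0,\dots,P_s\in L^2$ with
$$
\phi(z)=\sum_{j=0}^s\int\nabla^j\phi(x)\cdot P_j(x-z)\,dx\qquad\text{for all }\phi\in H^s_{\rm loc}. \tag{6}
$$
They satisfy $\|P_0\|_2\le\alpha_\lambda+\varepsilon$, $\|P_s\|_2\le\alpha'_\lambda$, and $\|P_j\|_2\le\varepsilon$ for $0<j<s$, where
$$
\alpha_\lambda=\sqrt{(1-\theta)K}\,\lambda^\theta,\qquad \alpha'_\lambda=\sqrt{\theta K}\,\lambda^{\theta-1}.
$$
By the weighted AM–GM inequality,
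$$
\inf_{\lambda>0}(\alpha_\lambda S+\alpha'_\lambda S')=\kappa S^{1-\theta}S'^{\theta}\qquad(S,S'\ge0). \tag{7}
$$

**Gordon's inequality (1985).** *Let $\mathsf P_{ij},\mathsf Q_{ij}$ be finite centered Gaussian arrays with $\mathbb E\mathsf P_{ij}\mathsf P_{i'j'}\ge\mathbb E\mathsf Q_{ij}\mathsf Q_{i'j'}$, with equality when $i=i'$. For deterministic $\psi$, the variable $\min_i\max_j(\mathsf P_{ij}-\psi_{ij})$ stochastically dominates $\min_i\max_j(\mathsf Q_{ij}-\psi_{ij})$.*

Finite approximation, first in $j$ and then in $i$, extends this to jointly continuous processes with $j$ in a compact metric space and $i$ in a separable one.

Condition on the unlabeled data. Let $\Xi_k$ and $\mathbf y_k$ collect the labels and targets in bin $k$. With independent standard Gaussian scalars $\zeta_k$ and vectors $\eta_k,g_k$ of the appropriate sizes, set
$$
\mathsf P=\sum_k\big(v_k^\top\Xi_ka_k+\zeta_k|v_k||a_k|\big),\qquad
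\mathsf Q=\sum_k\big(|a_k|\,\eta_k\cdot v_k+|v_k|\,g_k\cdot a_k\big).
$$
The difference of their covariances is
$$
\sum_k(|a_k||a_k'|-a_k\cdot a_k')(|v_k||v_k'|-v_k\cdot v_k')\ge0 .
$$
It vanishes if $a=a'$ or $v=v'$, so either variable may be the outer index.

Define $\Phi(x,b,S)=\big(p(x)[\sigma(x)^2+(b-\mu(x))^2+S^2]\big)^{1/2}$. Outside an exceptional event, uniformly in $k,l$ and real $b,S$,
$$
|\zeta_k|\le\delta\sqrt d,\qquad |g_k\cdot g_l/d-\mathbf 1_{k=l}|\le\delta, \tag{8}
$$
$$
|S\eta_k+b\mathbf 1-\mathbf y_k|=(1+o(1))\sqrt{dh^n}\,\Phi(z_k,b,S). \tag{9}
$$
Here (8) follows from Gaussian and chi-squared tails. For (9), the same tails and Lemma A.1 show that $\eta_k$, $\mathbf 1$ and $(\mathbf y_k-\mu(z_k)\mathbf 1)/\sigma(z_k)$ have Gram matrix $dh^np(z_k)(I_3+o(1))$.

### A.3 Proof of Proposition 3.1

Fix $h$, rational $u\ne0$, rational $\lambda,\varepsilon>0$, and a box $U$ with rational corners before dilation. Let $k$ range over the bins that meet $U$, and let $(b_k,a_k)$ be the mean of $f$ on $B_k$.

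*Step 1: bound the linear term.* Put $P_{jk}(x)=h^{-n}\int_{B_k}P_j(x-z)\,dz$. By (6),
$$
\sum_kg_k\cdot a_k=\sum_j\int\Big\langle\nabla^ja(x),\ \sum_kP_{jk}(x)\otimes g_k\Big\rangle dx .
$$
Jensen's inequality gives $h^n\sum_k|P_{jk}(x)|^2\le\|P_j\|_2^2$. At each $x$, the number of nonzero terms is bounded independently of $N$. All terms vanish outside a neighborhood $U^+$ of $U$ with $|U^+\setminus U|=o(V)$. Hence (8) gives, for all $a$,
$$
\Big|\sum_kg_k\cdot a_k\Big|\le(1+o(1))\sqrt{d/h^n}\,\sum_j\|P_j\|_2\int_{U^+}|\nabla^ja|. \tag{10}
$$

*Step 2: compare.* Choose a deterministic $\delta'\to0$ that dominates the errors in (9) and (10), and put
$$
\Psi(f)=(1-\delta')h^n\sum_k\Phi(z_k,b_k,|a_k|)-(1+\delta')\sum_j\|P_j\|_2\int_{U^+}|\nabla^ja| .
$$
By (9) and (10), for every $f$ the maximum of $\mathsf Q+\sum_kv_k\cdot(b_k\mathbf 1-\mathbf y_k)$ over unit vectors $v_k$ is at least $\sqrt{d/h^n}\,\Psi(f)$. Apply Gordon's inequality with outer index $f$. Outside an exceptional event, for all $f\in H^s$,
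$$
\Psi(f)\le\sqrt{h^n/d}\,\sum_k\Big(|\Xi_ka_k+b_k\mathbf 1-\mathbf y_k|+\delta\sqrt d\,|a_k|\Big). \tag{11}
$$

*Step 3: insert the fitting sequence.* Lemmas A.2 and A.3 give
$$
\sum_k|\Xi_ka_k+b_k\mathbf 1-\mathbf y_k|^2\le C(N\mathcal L+dV\sqrt h).
$$
There are at most $V/h^n$ bins, and $h^n\sum_k|a_k|\le CV$. By Cauchy–Schwarz, the right side of (11) is at most $CVh^{1/4}+o(V)$.

The function $\Phi$ is Lipschitz in $(b,S)$, and moving $x$ within a bin changes it by $o(1)(1+|b|+|S|)$. Poincaré's inequality on bins therefore gives
$$
h^n\sum_k\Phi(z_k,b_k,|a_k|)\ge\int_U\Phi(x,b,|a|)\,dx-ChV-o(V).
$$
By Lemma A.3, the integrals over $U^+\setminus U$ are $o(V)$, and the terms carrying $\varepsilon$ total at most $C\varepsilon V$. Divide by $V$, undo the dilation, and let $N\to\infty$ and then $h,\varepsilon\to0$. With $\Phi_N=\Phi(x,b,|a|)$, we obtain
$$
\limsup_N\int_U\big(\Phi_N-\alpha_\lambda\hat\sigma_u-\alpha'_\lambda R_u\big)\,dx\le0. \tag{12}
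$$
Each of the three terms is a seminorm in $u$, and is bounded in $L^2$ by Lemma A.3. So (12) extends to all $u$.

*Step 4: pass to limits.* Along a further subsequence, $\Phi_N\rightharpoonup\bar\Phi$ in $L^2$. Since (12) holds for all rational boxes and $\lambda$,
$$
\bar\Phi\le\alpha_\lambda\bar\sigma+\alpha'_\lambda\bar R\quad\text{a.e., simultaneously for all }\lambda>0. \tag{13}
$$
Put $\bar b=\mu+\bar\beta$. Since $\sigma>0$, the function $\Phi(x,\cdot,\cdot)$ is strictly convex, and its gradient is bounded. Thus
$$
\Delta_N=\Phi_N-\Phi(x,\bar b,\bar\sigma)-\nabla\Phi(x,\bar b,\bar\sigma)\cdot(b-\bar b,\ |a|-\bar\sigma)
$$
is nonnegative and converges weakly to $\bar\Phi-\Phi(x,\bar b,\bar\sigma)$. Combining this with (7) and (13) gives
$$
\Phi(x,\bar b,\bar\sigma)\le\bar\Phi\le\kappa\bar\sigma^{1-\theta}\bar R^\theta,
$$
which is (3).

If equality holds in (3), then $\int\Delta_N\to0$. Along a further subsequence $\Delta_N\to0$ a.e., and strict convexity forces $(b,|a|)\to(\bar b,\bar\sigma)$ a.e. Every subsequence has such a further subsequence, which proves convergence in measure. ∎

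### A.4 Proof of Proposition 3.2

**Lemma A.4.** *Consider scalar targets with $\mu=0$ and $\sigma=1$. Let $\phi_x$ be a multiple of a dilate of a fixed $\phi\in C_c^\infty(\mathbb R^n)$, both parameters being fixed continuous positive functions on the original torus. Assume*
$$
\phi_x(0)>\sqrt{p(x)(1+\|\phi_x\|_2^2)}\qquad\text{for all }x. \tag{14}
$$
*For each $\varepsilon>0$, almost surely for large $N$, there is an $a$ on the dilated torus with $a(x_i)\cdot\xi_i=y_i$ for all $i$ and*
$$
|\nabla^ja(x)|\le\|\nabla^j\phi_x\|_2+2\varepsilon\quad\text{a.e.},\qquad 0\le j\le s .
$$

*Proof.* Let $\mathcal C\subset W^{s,\infty}$ consist of the functions obeying these bounds with $\varepsilon$ in place of $2\varepsilon$. It is convex, and compact in the uniform norm. In this proof $k$ ranges over all bins and $a_k=a(z_k)$.

*Auxiliary problem.* Define
$$
a^g(x)=\sqrt{h^n/d}\,\sum_k\phi_{z_k}(x-z_k)\,g_k .
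$$
By (8) and Riemann sums, uniformly in $x$ and $k$,
$$
|\nabla^ja^g(x)|^2=\|\nabla^j\phi_x\|_2^2+O(h)+o(1),\qquad g_k\cdot a^g_k=\sqrt{dh^n}\,(\phi_{z_k}(0)+o(1)).
$$
For small $h$ and large $N$, it follows that $a^g\in\mathcal C$. By (9) and (14), also
$$
g_k\cdot a^g_k\ge\big||a_k^g|\eta_k-\mathbf y_k\big|+\delta\sqrt d\,|a^g_k|\qquad\text{for all }k.
$$
Hence for every $v$ some $a\in\mathcal C$, namely $a^g$, has $\mathsf Q\ge\sum_k(v_k\cdot\mathbf y_k+\delta\sqrt d\,|v_k||a_k|)$.

*Comparison.* Apply Gordon's inequality with outer index $v$, and then the bound on $\zeta_k$ in (8). Outside an exceptional event, for every $v$ some $a\in\mathcal C$ satisfies $\sum_kv_k\cdot(\Xi_ka_k-\mathbf y_k)\ge0$. So no hyperplane strictly separates $(\mathbf y_k)_k$ from the compact convex set $\{(\Xi_ka_k)_k:a\in\mathcal C\}$. Therefore some $a\in\mathcal C$ satisfies $a(z_{k(i)})\cdot\xi_i=y_i$ for all $i$.

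*Exact interpolation.* By Lemma A.2, the residuals $e_i=y_i-a(x_i)\cdot\xi_i$ satisfy $\sum_{x_i\in Q}e_i^2\le Cd\sqrt h$ in every cell.

Take a smooth lattice partition of unity $(\chi_m)$, independent of $h$, whose supports are cubes small enough to contain at most $d/4$ states each. Lemma A.1 allows a fixed side length. The label matrix of each support has full row rank, with least singular value at least $\sqrt d/4$. So there are vectors $c_m$ with $|c_m|\le Ch^{1/4}$ and $c_m\cdot\xi_i=e_i$ whenever $x_i\in\operatorname{supp}\chi_m$.

Then $a+\sum_m\chi_mc_m$ interpolates. The correction has $C^s$ norm at most $Ch^{1/4}$, which is below $\varepsilon$ for small $h$. ∎

*Proof of (a).* Return to vector targets and whiten them: $\tilde y_i=\Sigma(x_i)^{-1/2}(y_i-\mu(x_i))$. Approximate $\Gamma$ in $H^s$ by $\phi\in C_c^\infty$. Scale it so that $\|\phi_x\|_2^2=\tau$ and $\|\nabla^s\phi_x\|_2=r_\tau(x)+\varepsilon$. By (5), condition (14) holds if the approximation is close enough.

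Apply Lemma A.4 to each coordinate and let $\varepsilon\to0$ slowly. This gives an interpolant $\tilde A(x)\xi$ of the $\tilde y_i$. Uniformly in $x$, each row of $\tilde A$ has norm at most $\sqrt\tau+o(1)$, $s$th derivative at most $r_\tau+o(1)$, and bounded intermediate derivatives.

Take any orthonormal basis $(u_j)$ and joint weak limits $(\bar\sigma_j,\bar R_j)$ for this interpolant. Sums of squares over a basis do not depend on the basis, so
$$
S:=\tfrac1n\sum_j\bar\sigma_j^2\le\tau,\qquad \tfrac1n\sum_j\bar R_j^2\le r_\tau^2 .
$$
Averaging (3) over $j$ and using Hölder's inequality gives $S>0$ and $(1+S)S^{\theta-1}\le(1+\tau)\tau^{\theta-1}$. This function of $S$ is strictly decreasing on $(0,\tau_*]$. Hence $S=\tau$, and every inequality used is an equality.

Equality in Hölder's inequality gives $\bar R_j^2=r_\tau^2\bar\sigma_j^2/\tau$. Equality in (3) then gives $\bar\sigma_j^2=\tau$, so $\bar R_j=r_\tau$. These weak limits saturate the bounds on the $L^2$ norms, so the convergence is strong. By polarization, $\tilde A\tilde A^\top\to\tau I_n$ in measure, and the Gram matrix of the $s$th derivatives of the rows tends to $r_\tau^2I_n$ in measure.

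Set $F=\mu+\Sigma^{1/2}\tilde A\xi$. Derivatives falling on $\mu$ or $\Sigma^{1/2}$ contribute $O(\ell)$, so $F$ has all the stated properties. ∎

*Proof of (b).* Split $\xi=(\xi',\xi'')\in\mathbb R^n\times\mathbb R^{d-n}$. Since $s\le n/2$, there are $\phi\in C_c^\infty$ with $\|\phi\|_{H^s}$ arbitrarily small and $\phi(0)>\sqrt{2\max p}$. Apply Lemma A.4, with any order larger than $n/2$, to the labels $\xi_i''$ and the coordinates of $(\tilde y_i-\sqrt\tau\,\xi_i')/\sqrt{1+\tau}$. This gives $\tilde A$ that tends to zero uniformly, together with its derivatives up to order $s$. Take
$$
F=\mu+\Sigma^{1/2}\big(\sqrt\tau\,\xi'+\sqrt{1+\tau}\,\tilde A\xi''\big).\qquad∎
$$

### A.5 Proofs of the corollaries

*Corollary 3.3.* Inequality (3) forces $\bar\sigma>0$. Weighted AM–GM gives
$$
\sigma_u^2+\bar\sigma^2\ge\Big(\frac{\sigma_u^2}\theta\Big)^\theta\Big(\frac{\bar\sigma^2}{1-\theta}\Big)^{1-\theta},
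$$
with equality only if $\bar\sigma^2=\tau_*\sigma_u^2$. Thus $\bar R\ge r_*\sigma_u$. Equality requires $\bar\beta=0$, $\bar\sigma^2=\tau_*\sigma_u^2$, and equality in (3).

Apply this to an orthonormal basis. Since $q\ge2$, a bound on $\|wR\|_{L^q}$ permits the use of Proposition 3.1. Weak lower semicontinuity gives $\liminf\|wR\|_{L^q}\ge m_*$ for every fitting sequence. Proposition 3.2(a) with $\tau=\tau_*$ attains $m_*$.

If $\limsup\|wR\|_{L^q}\le m_*$, every weak limit has $\bar R=r_*\sigma_u$ a.e. in each basis direction. The equality case of Proposition 3.1 gives $\beta_u\to0$ and $\hat\sigma_u^2\to\tau_*\sigma_u^2$ in measure. The basis is arbitrary, so polarization gives (4).

Since $\Sigma\succ0$, the total variation distance between the generated and limiting kernels tends to zero in measure. Couple the two chains step by step. The distance between their path laws is at most the sum over time of this kernel distance, integrated against the marginals of the limiting chain. These marginals have densities, so the sum tends to zero. ∎

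*Corollary 3.4.* The first claim follows from $\bar R\ge2p\sigma$ and the uniform bound in Proposition 3.2(a).

For the second, take $\lambda=2p(x)$ in (13) to get $2\sqrt{2p}\,\bar\Phi-2p\bar\sigma\le\bar R$. This is linear in the weak limits, so
$$
\int2p\Big(\sqrt{2(\sigma^2+\beta^2+\hat\sigma^2)}-\hat\sigma\Big)dx\le\int R\,dx+o(1).
$$
With $S=\sigma+\hat\sigma\le2\sigma+W$, the square root is at least
$$
\sqrt{S^2+W^2}\ge S+\frac{W^2}{2S+W}\ge\sigma+\hat\sigma+\frac{W^2}{4\sigma+3W}.
$$
Substituting proves the bound. ∎

*Corollary 3.5.* Let $\mu_G,\Sigma_G$ be the conditional mean and covariance of $Z_G$. Put $c_G=\mathbb E\operatorname{tr}\Sigma_G(X)/n$, and let $H$ denote differential entropy. The Gaussian code and the integrability assumption make all entropies below finite.

Apply Corollary 3.3 to the codes, and the law of large numbers to the Jacobian term. For fixed $G$, the optimal score tends to
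$$
\frac{H(Y|X)-H(Z_G|X)}n+\frac12\log\frac{nc_G}{K^2}=\text{const}+\frac{D_G}n,
$$
where the constant does not depend on $G$ and
$$
D_G=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_G|X)\,\big\|\,\mathcal N(\mu_G(X),c_GI_n)\big).
$$
By hypothesis $\min_GD_G=0$. Since $\mathcal G$ is finite, eventually only decoders with $D_G=0$ are selected.

Along a subsequence on which $G$ is constant, $F$ is asymptotically smoothest for its codes. As $\tau_*=1$, (4) shows that the law of $F(x,\xi)$ tends to $\mathrm{Law}(Z_G|X=x)$ in total variation, in measure in $x$. Applying $G(x,\cdot)$ preserves total variation. ∎

## References

- Akhtiamov, Bosch, Ghane, Varma, Hassibi (2024). A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.
- Berman, Blickhan, Peherstorfer (2026). Stochastic Lifting for generating trajectories of stochastic physical systems. ICML; arXiv:2605.29194.
- Bubeck, Sellke (2021). A universal law of robustness via isoperimetry. NeurIPS.
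- Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. COLT.
- Cheng, Montanari (2024). Dimension free ridge regression. *Ann. Statist.*
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*.
- Dhifallah, Lu (2021). On the inherent regularization effects of noise injection during training. ICML.
- Dinh, Krueger, Bengio (2015). NICE: Non-linear independent components estimation. ICLR Workshop.
- Geissler, Jha, Baptista, Peherstorfer (2026). One-step generative surrogate models via block-triangular joint drifting. arXiv:2609.26435.
- Gordon (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.*
- Ilyin (1998). Best constants in multiplicative inequalities for sup-norms. *J. London Math. Soc.*
- Karhadkar, Sietsema, Needell, Montúfar (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
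- Koehler, Zhou, Sutherland, Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. NeurIPS.
- Mallinar, Simon, Abedsoltan, Pandit, Belkin, Nakkiran (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.
- Misiakiewicz, Saeed (2024). A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
- Nakkiran, Bansal (2020). Distributional generalization: a new kind of generalization. arXiv:2009.08092.
- Peter (2026). A law of robustness for log-concave covariates. arXiv:2611.03653.
- Thrampoulidis, Oymak, Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. COLT.
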